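\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}

\title{Neural Network Approximation under Leverage Constraints:\\
a Short Proof for Continuous Controls on Compact State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The leverage-feasible neural network (LFNN) of Ni, Li and Forsyth builds a leverage limit into its output layer. Its justification is an approximation theorem: if the state space is compact, and the optimal control decomposes continuously into a total leverage and two vectors of relative weights, then the LFNN approximates that control uniformly. We give a short proof whose only external ingredient is the Stone--Weierstrass theorem. We fit the exponentials of the network outputs to the absolute sizes of the positions, and bound the allocation error by the triangle inequality. The argument never decomposes the control. As a result it also shows that, on a compact state space and for any fixed number of hidden layers, a feasible control is a uniform limit of LFNN models if and only if its restriction to the solvent states is continuous. A three-asset example shows that this condition is strictly weaker than the existence of a continuous decomposition.
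\end{abstract}

\section{Introduction}\label{sec:intro}

Many institutional investors are permitted to borrow, but only up to a limit. When such an investor represents a dynamic allocation by a neural network, it is convenient to enforce the limit in the output layer, so that training is unconstrained. For long-only portfolios a softmax layer suffices \citep{li2019}. For leveraged portfolios, \citet{ni2023} introduce the leverage-feasible neural network (LFNN), which combines two softmax layers with a scaled sigmoid.

An output layer of this kind could exclude the very strategy that the investor is looking for. The main theorem of \citet[Theorem 2.3]{ni2023} rules this out. It states that, on a compact state space, the LFNN approximates the optimal control uniformly, provided that the total leverage and the relative weights within each group of assets are continuous in the state. There is something to prove because the LFNN never attains the maximum leverage, or a zero position in a long-only asset, while the portfolio is solvent. An optimal control may do both. This article addresses the following question: how little is needed to prove the theorem?

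In Sections \ref{sec:constraints} and \ref{sec:lfnn}, we recall the constraints and the model. The original proof factors both the control and the output layer through an auxiliary polytope. It then applies the non-Euclidean approximation theorem of \citet{kratsios2020}, which requires a continuous right inverse, a dense image and a collared boundary \citep{brown1962}, and which takes a classical universal approximation theorem \citep{cybenko1989,hornik1989} as an input. A Lipschitz estimate carries the error back to the allocations.

Other work treats related output layers. \citet{kratsios2022} prove uniform approximation for softmax outputs on the closed simplex, \citet{ni2024} study a relaxed-constraint network for leveraged portfolios, and \citet{chen2026} handle boundary values for convergence in probability. The simplest uniform arguments that we know are those of \citet[Theorem 4.1]{schneider2026} and \citet[Proposition 2]{lin2026}. They move the target into the interior of a convex set, invert the output layer there, and appeal to universal approximation. These authors do not consider the LFNN, but their method can replace the collar in the original proof. It leaves the other steps in place: the set of feasible leveraged allocations is in general not convex, so the method applies only to the auxiliary polytope.

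In Section \ref{sec:justification}, we work with the positions themselves. A softmax layer exponentiates its inputs and then rescales them. If the exponentials are already close to the absolute sizes of the desired positions, and the leverage is nearly correct, then the rescaling has almost nothing to change. This observation reduces the theorem to approximating nonnegative scalar functions by exponentials of networks.

The tools that we use are known. The estimate for the rescaling is a variant of the inequality of \citet{massera1958} for normalized vectors. Applying the Stone--Weierstrass theorem to exponentials of linear functions is classical \citep{diaconis1984,cotter1990}, and we regard the recovery of an exponential from the tail of a sigmoid as folklore. \citet{soen2021} combine the Stone--Weierstrass theorem with positive transfer functions to approximate intensities of point processes. That injective initial layers preserve density is observed by \citet{kratsios2020}. Apart from the Stone--Weierstrass theorem, we prove everything that we use.

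The contributions of this article are as follows:
\begin{enumerate}[label=(\roman*)]
\item We prove the approximation theorem of \citet{ni2023} from one inequality for the output layer and one scalar approximation lemma. No auxiliary polytope, collar or quoted universal approximation theorem is needed.
\item For a compact state space and any fixed depth, the same proof identifies the feasible controls that the LFNN approximates uniformly. They are exactly those whose restriction to the solvent states is continuous.
\item In Section \ref{sec:case}, we exhibit such a control that has no continuous decomposition.
\end{enumerate}

\section{Approximating controls under bounded leverage}\label{sec:main}

\subsection{Leverage constraints}\label{sec:constraints}

The setting is that of \citet{ni2023}. A state $x=(t,W,\hat W)^\top\in\X\subseteq\R^3$ records the time, the wealth of the active portfolio and the wealth of a benchmark. The solvent and insolvent states are
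\begin{equation}
\X_1=\{x\in\X: W\geq0\},\qquad \X_2=\{x\in\X: W<0\}.
\end{equation}
The $N_a$ assets form two nonempty groups: the long-only assets $I_1=\{1,\cdots,N_l\}$ and the shortable assets $I_2=\{N_l+1,\cdots,N_a\}$. For an allocation $z\in\R^{N_a}$, write $L(z)=\sum_{i\in I_1}z_i$ for its total leverage. Given a limit $p_{max}>0$, let $\Z_1$ be the set of allocations that satisfy
\begin{align}
\text{(Long-only):}\quad & z_i\geq0\text{ for all }i\in I_1,\label{c:long}\\
\text{(Summation):}\quad & \textstyle\sum_{i\in I_2}z_i=1-L(z),\label{c:sum}\\
\text{(Maximum leverage):}\quad & L(z)\leq p_{max},\label{c:max}\\
\text{(Simultaneous shorting):}\quad &
\begin{cases}
z_i\leq0\text{ for all }i\in I_2,&\text{if }L(z)>1,\\
z_i\geq0\text{ for all }i\in I_2,&\text{if }L(z)\leq1.
\end{cases}\label{c:short}
\end{align}
A control $p:\X\to\R^{N_a}$ is \emph{feasible} if $p(x)\in\Z_1$ on $\X_1$ and $p(x)=\boldsymbol{e}_{N_l+1}$ on $\X_2$, where $\boldsymbol{e}_i$ is the $i$-th standard basis vector.

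\subsection{Leverage-feasible neural network (LFNN)}\label{sec:lfnn}

Let $\sigma(s)=e^s/(1+e^s)$ be the sigmoid function, applied to vectors coordinatewise. A feedforward network with $K\geq1$ hidden layers of $N_h$ nodes each is given by
\begin{equation}\label{eq:fnn}
\text{(FNN):}\quad h^{(0)}=x,\qquad h^{(k)}=\sigma\big(\theta^{(k)}h^{(k-1)}+b^{(k)}\big)\ \ (1\leq k\leq K),\qquad \tilde f(x;\bth)=\theta^{(K+1)}h^{(K)}.
\end{equation}
The output lies in $\R^{N_a+1}$, and $\bth$ collects the matrices $\theta^{(k)}$ and the vectors $b^{(k)}$. As in \citet{ni2023}, there is no output bias. For $o\in\R^{N_a+1}$, put $l(o)=p_{max}\,\sigma(o_{N_a+1})$. For $x\in\X_1$, define
\begin{equation}\label{eq:psi}
\psi_i(o,x)=l(o)\,\frac{e^{o_i}}{\sum_{j\in I_1}e^{o_j}}\quad(i\in I_1),\qquad
\psi_i(o,x)=\big(1-l(o)\big)\,\frac{e^{o_i}}{\sum_{j\in I_2}e^{o_j}}\quad(i\in I_2),
\end{equation}
and for $x\in\X_2$, define $\psi(o,x)=\boldsymbol{e}_{N_l+1}$. The model is
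\begin{equation}\label{eq:lfnn}
\text{(LFNN):}\quad f(x;\bth)=\psi\big(\tilde f(x;\bth),x\big).
\end{equation}

\subsection{Mathematical justification without a decomposition}\label{sec:justification}

We begin with the inequality on which the proof rests.

\begin{lemma}\label{lem:error}
(Allocation error) For all $x\in\X_1$, $z\in\Z_1$ and $o\in\R^{N_a+1}$,
\begin{equation}\label{eq:error}
\|\psi(o,x)-z\|_1\;\leq\;2\,\big|l(o)-L(z)\big|+2\sum_{i=1}^{N_a}\big|e^{o_i}-|z_i|\big|.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:error}.
\end{proof}

\begin{remark}
(Remark on Lemma \ref{lem:error}) The softmax denominators do not appear on the right of \eqref{eq:error}. Hence a zero position, or even a whole group of zero positions, needs no separate treatment.
\end{remark}

Next, we show that the terms on the right of \eqref{eq:error} can be made small. Fix $K\geq1$. Let $h:\R^3\to\R^3$ apply $\sigma$ to each coordinate $K-1$ times, so that $h(x)=x$ for a network with one hidden layer. Define the space of scalar networks
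\begin{equation}\label{eq:N}
\NN=\operatorname{span}\big\{x\mapsto\sigma\big(w^\top h(x)+b\big):\ w\in\R^3,\ b\in\R\big\}.
\end{equation}

\begin{lemma}\label{lem:scalar}
(Approximation of position sizes) If $\X_1$ is nonempty and compact, and $a:\X_1\to[0,\infty)$ is continuous, then there are $u^{(n)}\in\NN$ such that $e^{u^{(n)}}\to a$ uniformly on $\X_1$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:scalar}.
\end{proof}

For reference, we record the hypothesis of \citet[Assumption 2.7]{ni2023} on the optimal control $p^*$, which is by definition feasible. Let $\tilde\Z\subset\R^{N_a+1}$ be the product of the probability simplex on $I_1$, the probability simplex on $I_2$, and the interval $[0,p_{max}]$.

\begin{assumption}\label{as:original}
(Continuous decomposition) The set $\X$ is compact, and there is a continuous map $\omega:\X\to\tilde\Z$ such that, on $\X_1$,
\begin{equation}\label{eq:decomp}
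p_i^*=\omega_{N_a+1}\,\omega_i\quad(i\in I_1),\qquad p_i^*=(1-\omega_{N_a+1})\,\omega_i\quad(i\in I_2).
\end{equation}
\end{assumption}

\begin{remark}
(Remark on Assumption \ref{as:original}) The only consequence of \eqref{eq:decomp} that we use is that $p^*|_{\X_1}$ is continuous. The control may jump at the boundary between $\X_1$ and $\X_2$.
\end{remark}

We can now state the theorem. Its last assertion contains Theorem 2.3 of \citet{ni2023}.

\begin{theorem}\label{thm:main}
(Approximation of feasible controls) Let $\X$ be compact, and fix a depth $K\geq1$ and a norm on $\R^{N_a}$. For a feasible control $p$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The restriction $p|_{\X_1}$ is continuous.
\item For every $\epsilon>0$, there are a width $N_h$ and parameters $\bth$ for which the LFNN \eqref{eq:lfnn} satisfies
\begin{equation}\label{eq:goal}
\sup_{x\in\X}\|f(x;\bth)-p(x)\|<\epsilon.
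\end{equation}
\end{enumerate}
In particular, under Assumption \ref{as:original}, statement (ii) holds for the optimal control $p=p^*$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Like the original result, Theorem \ref{thm:main} asserts that good parameters exist. It makes no claim about the parameters that a training algorithm will find.

\begin{remark}
(Comparison with earlier arguments) Even with the collar replaced by the convexity argument of \citet{schneider2026} or \citet{lin2026}, the original proof has five steps. It factors $\psi$ through $\tilde\Z$, moves $\omega$ into the relative interior of $\tilde\Z$, lifts the result by a continuous right inverse of the first factor, quotes a universal approximation theorem, and passes the error through both factors. Here Lemma \ref{lem:error} replaces the first and last steps. Of the second and third, only the scalar expression $\log(a+1/n)$ remains. The fourth is proved from a single identity, \eqref{eq:tail}. A reader who prefers to quote it, as the earlier arguments do, needs only the last paragraph of Appendix \ref{app:scalar}.
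\end{remark}

\section{A case study: a 3-asset control with no continuous decomposition}\label{sec:case}

Consider one long-only stock and two shortable bonds, so that $N_l=1$ and $N_a=3$. Take $p_{max}=1.3$ and $\X=[0,T]\times[0,2]\times[0,2]$. An investor borrows through the first bond when wealth is below one, and holds the second bond when wealth is above one:
\begin{equation}\label{eq:example}
p(x)=\big(1-r,\ \min(r,0),\ \max(r,0)\big)^\top,\qquad r=0.3\,(W-1).
\end{equation}
This control is continuous and satisfies \eqref{c:long}--\eqref{c:short}. By Theorem \ref{thm:main}, the LFNN approximates it uniformly.

On the other hand, any decomposition of $p$ of the form \eqref{eq:decomp} has $\omega_1=1$ and $\omega_4=1-r$. This forces $(\omega_2,\omega_3)=(1,0)$ for $W<1$ and $(\omega_2,\omega_3)=(0,1)$ for $W>1$, so $\omega$ cannot be continuous. The relative weights jump where the total bond position is zero. Such a jump prevents uniform approximation of $\omega$ by continuous functions, but has no effect on \eqref{eq:error}.

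The example also shows that $\Z_1$ need not be convex. The allocations at $W=0$ and $W=2$ have midpoint $(1,-0.15,0.15)^\top$, which violates \eqref{c:short}.

\section{Conclusion}

The approximation theorem for the LFNN follows from the triangle inequality and the Stone--Weierstrass theorem, once the network is fitted to the sizes of the positions instead of their relative weights. This choice shortens the proof and weakens the hypothesis. On a compact state space, continuity on the solvent states is necessary and sufficient for a feasible control to be approximated uniformly, at every fixed depth.

\appendix

\section{Technical details of LFNN approximation}

\subsection{Proof of Lemma \ref{lem:error}}\label{app:error}

\begin{proof}
Fix a group $I\in\{I_1,I_2\}$, and write $\psi_i=\psi_i(o,x)$. By \eqref{c:long} and \eqref{c:short}, there is a sign $s\in\{-1,1\}$ with $z_i=s|z_i|$ for all $i\in I$. Put $y_i=se^{o_i}$, so that $|y_i-z_i|=\big|e^{o_i}-|z_i|\big|$.

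The vectors $(\psi_i)_{i\in I}$ and $(y_i)_{i\in I}$ are both multiples of the positive vector $(e^{o_i})_{i\in I}$. Hence the differences $\psi_i-y_i$ all have the same sign, and
\begin{equation}\label{eq:triangle}
\sum_{i\in I}|\psi_i-y_i|=\Big|\sum_{i\in I}(\psi_i-y_i)\Big|\leq\Big|\sum_{i\in I}(\psi_i-z_i)\Big|+\sum_{i\in I}|y_i-z_i|.
\end{equation}
By \eqref{c:sum} and \eqref{eq:psi}, the first term on the right equals $|l(o)-L(z)|$ for either group. Since $|\psi_i-z_i|\leq|\psi_i-y_i|+|y_i-z_i|$, we obtain
\[
\sum_{i\in I}|\psi_i-z_i|\leq|l(o)-L(z)|+2\sum_{i\in I}\big|e^{o_i}-|z_i|\big|.
\]
Adding the inequalities for the two groups gives \eqref{eq:error}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}

We use the Stone--Weierstrass theorem in the following form \citep[Theorem 7.32]{rudin1976}: an algebra of continuous real functions on a compact metric space that contains the constants and separates points is uniformly dense in the space of all continuous real functions.

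\begin{proof}
For $s\in\R$ and $n\geq1$,
\begin{equation}\label{eq:tail}
0\leq e^s-n\,\sigma(s-\log n)=\frac{e^{2s}}{n+e^s}\leq\frac{e^{2s}}{n}.
\end{equation}
Take $s=w^\top h(x)$, which is bounded on $\X_1$. It follows that the uniform closure of $\NN$ in $C(\X_1)$ contains every function $e^{w^\top h}$, and hence their linear span. This span is an algebra, because exponents add. It contains the constants, and it separates points because $h$ is injective. Therefore $\NN$ is dense in $C(\X_1)$.

Choose $u^{(n)}\in\NN$ within uniform distance $1/n$ of the continuous function $\log(a+1/n)$. Then
\[
e^{-1/n}(a+1/n)\leq e^{u^{(n)}}\leq e^{1/n}(a+1/n).
\]
Since $a$ is bounded, both bounds converge uniformly to $a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Assume (i). Every LFNN equals $p$ on $\X_2$, so we need only consider $\X_1$, which we may suppose nonempty. It is compact, being closed in $\X$. By \eqref{c:long} and \eqref{c:max}, the continuous functions $|p_i|$, $L(p)$ and $p_{max}-L(p)$ are nonnegative on $\X_1$. Lemma \ref{lem:scalar} gives $o_i^{(n)},u^{(n)},v^{(n)}\in\NN$ such that, uniformly on $\X_1$,
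\[
e^{o_i^{(n)}}\to|p_i|\quad(1\leq i\leq N_a),\qquad e^{u^{(n)}}\to L(p),\qquad e^{v^{(n)}}\to p_{max}-L(p).
\]
Set $o^{(n)}_{N_a+1}=u^{(n)}-v^{(n)}\in\NN$. Then
\[
l\big(o^{(n)}\big)=\frac{p_{max}\,e^{u^{(n)}}}{e^{u^{(n)}}+e^{v^{(n)}}}\to L(p)
\]
uniformly, because the denominator converges uniformly to the constant $p_{max}>0$. Lemma \ref{lem:error} with $z=p(x)$ now shows that $\psi(o^{(n)}(x),x)\to p(x)$ uniformly on $\X_1$, in the norm $\|\cdot\|_1$ and hence in any norm.

Each $o^{(n)}$ is a network of the form \eqref{eq:fnn}. The first $K-1$ hidden layers compute $h$, using identity weights and zero biases. The last hidden layer lists the finitely many sigmoids that occur in the components of $o^{(n)}$, and the output matrix holds their coefficients. Adding nodes with zero outgoing weights gives all hidden layers a common width $N_h$. Taking $n$ large proves (ii).

Conversely, the restriction of every LFNN to $\X_1$ is continuous, and so is any uniform limit of such restrictions. Thus (ii) implies (i). Finally, under Assumption \ref{as:original}, each $p_i^*|_{\X_1}$ is a product of continuous functions by \eqref{eq:decomp}, so $p^*$ satisfies (i).
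\end{proof}

\begin{thebibliography}{99}

\bibitem[Brown(1962)]{brown1962}
Brown, M. (1962). Locally flat imbeddings of topological manifolds. \emph{Annals of Mathematics} 75, 331--341.

\bibitem[Chen and Dang(2026)]{chen2026}
Chen, C. and D.-M. Dang (2026). Convergence of neural network policies for risk--reward optimization. arXiv:2603.06563.

\bibitem[Cotter(1990)]{cotter1990}
Cotter, N.~E. (1990). The Stone--Weierstrass theorem and its application to neural networks. \emph{IEEE Transactions on Neural Networks} 1, 290--295.

\bibitem[Cybenko(1989)]{cybenko1989}
Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. \emph{Mathematics of Control, Signals, and Systems} 2, 303--314.

\bibitem[Diaconis and Shahshahani(1984)]{diaconis1984}
Diaconis, P. and M. Shahshahani (1984). On nonlinear functions of linear combinations. \emph{SIAM Journal on Scientific and Statistical Computing} 5, 175--191.

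\bibitem[Hornik et~al.(1989)]{hornik1989}
Hornik, K., M. Stinchcombe, and H. White (1989). Multilayer feedforward networks are universal approximators. \emph{Neural Networks} 2, 359--366.

\bibitem[Kratsios and Bilokopytov(2020)]{kratsios2020}
Kratsios, A. and E. Bilokopytov (2020). Non-Euclidean universal approximation. \emph{Advances in Neural Information Processing Systems} 33. arXiv:2006.02341.

\bibitem[Kratsios and Papon(2022)]{kratsios2022}
Kratsios, A. and L. Papon (2022). Universal approximation theorems for differentiable geometric deep learning. \emph{Journal of Machine Learning Research} 23. arXiv:2101.05390.

\bibitem[Li and Forsyth(2019)]{li2019}
Li, Y. and P.~A. Forsyth (2019). A data-driven neural network approach to optimal asset allocation for target based defined contribution pension plans. \emph{Insurance: Mathematics and Economics} 86, 189--204.

\bibitem[Lin et~al.(2026)]{lin2026}
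Lin, Z., R. Chen, and Y. Wang (2026). Smooth learning with hard constraints via Legendre-regularized policies. arXiv:2607.24007.

\bibitem[Massera and Sch\"affer(1958)]{massera1958}
Massera, J.~L. and J.~J. Sch\"affer (1958). Linear differential equations and functional analysis, I. \emph{Annals of Mathematics} 67, 517--573.

\bibitem[Ni et~al.(2023)]{ni2023}
Ni, C., Y. Li, and P. Forsyth (2023). Neural network approach to portfolio optimization with leverage constraints: a case study on high inflation investment. arXiv:2304.05297.

\bibitem[Ni et~al.(2024)]{ni2024}
Ni, C., Y. Li, and P. Forsyth (2024). Optimal multi-period leverage-constrained portfolios: a neural network approach. Preprint, University of Waterloo.

\bibitem[Rudin(1976)]{rudin1976}
Rudin, W. (1976). \emph{Principles of Mathematical Analysis} (3rd ed.). McGraw-Hill.

\bibitem[Schneider and Kuhn(2026)]{schneider2026}
Schneider, P.~J. and D. Kuhn (2026). Soft-radial projection for constrained end-to-end learning. arXiv:2602.03461.

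\bibitem[Soen et~al.(2021)]{soen2021}
Soen, A., A. Mathews, D. Grixti-Cheng, and L. Xie (2021). UNIPoint: Universally approximating point processes intensities. \emph{Proceedings of the AAAI Conference on Artificial Intelligence} 35.

\end{thebibliography}

\end{document}
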